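# Breakdown Points of Trimmed Means and M-Estimators: Short Proofs for Hilbert-Valued and Fuzzy Set-Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Sinova, Van Aelst and Terán showed that, for $n$ different Hilbert-valued or fuzzy set-valued observations, the mean of the $h$ observations with least variance has finite sample breakdown point $\min\{h,n-h+1\}/n$. This paper derives the result from two one-line inequalities. A single contaminated sample serves for all trimming proportions, and no inner product is used, so the proof applies to any nonzero convex cone of a normed space. It covers every sample when all minimizers are counted, and every tie-breaking rule when $h\ge2$ and the observations are different. Their companion theorem on M-estimators is also proved, for losses that are linear up to a bounded error and for bounded losses under a condition on the diameter of the sample. There the cone must contain a line and minimizers must exist, as they do under a Hilbert norm.

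**Keywords** Robust location · Finite sample breakdown point · Trimmed mean · Functional data · Fuzzy sets

**Mathematics Subject Classification (2010)** 62G35 · 03E72

## 1 Introduction

Trimmed means and M-estimators are two standard ways of protecting a location estimate against outliers. Trimmed means were studied for functional data by Cuesta-Albertos and Fraiman (2006) and for fuzzy numbers by Colubi and González-Rodríguez (2015). For M-estimators in these settings, see Sinova et al. (2016, 2018). Sinova et al. (2021) extended both to $p$-dimensional fuzzy sets and computed their breakdown points. Their Theorem 7, on trimmed means, is the main robustness result proved there. Their Theorem 4, on M-estimators, is adapted from the one-dimensional case.

Breakdown proofs for trimmed estimators rest on a classical count: with few outliers, some subset of size $h$ is clean and every such subset contains a clean point. This idea, and that of placing all outliers at one remote point, go back at least to Rousseeuw (1984) and Rousseeuw and Leroy (1987). Versions for least trimmed squares appear in Agulló et al. (2008) and Alfons et al. (2013). Vandev (1993) and Müller and Neykov (2003) obtain general lower bounds from a compactness condition. In metric spaces, Nienkötter et al. (2026) treat the minimizer of a quantile of the distances, with separate upper and lower bounds in each of two trimming regimes.

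The proof given here keeps the classical count and shortens the rest in three ways.

- The estimator is never rewritten as a minimizer over centres, so the least squares property of the mean is not needed.
- The optimal value is bounded by one of finitely many numbers attached to the original sample. This bound needs no computation or compactness.
- One contaminated sample and one inequality give breakdown in both trimming regimes.

The gain lies in the steps removed, and no new principle is claimed. The original proof appears in an online supplement that was not available for this work, so the comparison is with the literature above.

Section 2 fixes the setting. M-estimators are dealt with in Section 3, and the main theorem, on trimmed means, is stated in Section 4. Section 5 gives examples and Section 6 concludes. Complete proofs are in the supplementary material at the end of the paper. They use no result of Sinova et al. (2021).

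## 2 The fuzzy setting

### 2.1 The space $\mathcal F_c^2(\mathbb R^p)$

Consider maps $\tilde U:\mathbb R^p\to[0,1]$ whose levels $\tilde U_\alpha=\{\tilde U\ge\alpha\}$, $0<\alpha\le1$, are nonempty, compact and convex. Sums and products by scalars are taken level by level. The space $\mathcal F_c^2(\mathbb R^p)$ consists of those $\tilde U$ whose support function
$$s_{\tilde U}(\alpha,\mathbf u)=\sup_{\mathbf w\in\tilde U_\alpha}\langle\mathbf u,\mathbf w\rangle$$
is square integrable on $(0,1]\times\mathbb S^{p-1}$.

Sinova et al. (2021) assume that the metric $D$ comes from an embedding $j$ into a Hilbert space that respects the arithmetic:
$$j(\tilde U+\tilde V)=j(\tilde U)+j(\tilde V),\qquad j(\lambda\tilde U)=\lambda j(\tilde U)\quad(\lambda\ge0),\qquad D(\tilde U,\tilde V)=\|j(\tilde U)-j(\tilde V)\|.$$
The image of $j$ is a convex cone. It contains a line, because the crisp singletons $\{\mathbf w\}$ and $\{-\mathbf w\}$ add up to $\{\mathbf 0\}$.

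From now on, data take values in **a convex cone $\mathcal C\ne\{0\}$ of a real normed space**, with $0\in\mathcal C$. This includes $(\mathcal F_c^2(\mathbb R^p),D)$ and every nonzero Hilbert space.

*Remark 1* General norms are useful even for fuzzy data. The metric $\mathbf d_2$ considered by Sinova et al. (2021) comes from the norm $\big(\int_0^1\sup_{\mathbf u}f(\alpha,\mathbf u)^2\,d\alpha\big)^{1/2}$ on differences of support functions, and this norm violates the parallelogram law. Indeed, the support functions of the crisp intervals $[0,1]$ and $[-1,0]$, their sum and their difference all have norm 1.

### 2.2 The finite sample breakdown point

The results concern a fixed realization $\mathbf x=(x_1,\dots,x_n)\in\mathcal C^n$, so no probability model is needed. Let $N_k(\mathbf x)$ be the set of samples in $\mathcal C^n$ that differ from $\mathbf x$ in at most $k$ positions. Since minimizers may fail to be unique, an estimator $T$ assigns to each sample a nonempty set of values.

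**Definition 1** The **finite sample breakdown point** of $T$ at $\mathbf x$ is
$$\operatorname{fsbp}(T,\mathbf x)=\frac1n\min\Big\{k\in\{1,\dots,n\}:\bigcup_{\mathbf y\in N_k(\mathbf x)}T(\mathbf y)\text{ is unbounded}\Big\}.$$

For single-valued $T$, unboundedness means $\sup_{\mathbf y\in N_k(\mathbf x)}\|T(\mathbf y)-T(\mathbf x)\|=\infty$. This is the definition of Donoho and Huber (1983) used by Sinova et al. (2021).

## 3 Location M-estimators for fuzzy set-valued data

Let $\rho:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\rho(0)=0$.

**Definition 2** The **M-estimator** $M(\mathbf y)$ is the set of minimizers of $\sum_{i=1}^n\rho(\|y_i-g\|)$ over $g\in\mathcal C$.

**Theorem 1** *Suppose that $\mathcal C$ contains a line and that $M(\mathbf y)\neq\emptyset$ for all $\mathbf y\in\mathcal C^n$; the latter always holds under a Hilbert norm. Then*
$$\operatorname{fsbp}(M,\mathbf x)\le\frac1n\Big\lfloor\frac{n+1}2\Big\rfloor .$$
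*Put $m=\lfloor(n-1)/2\rfloor$ and $\delta=\max_{i,l}\|x_i-x_l\|$. Equality holds under either of the following conditions:*

*(i) $|\rho(t)-at|\le b$ for all $t\ge0$, for some $a>0$ and $b\ge0$;*

*(ii) $C=\sup\rho$ is finite and $(n-m-1)\rho(\delta)<(n-2m)C$.*

*Remark 2* When the minimizer is unique, this gives Theorem 4 of Sinova et al. (2021), without their differentiability conditions or representer theorem. The common slope in their statement is read as positive, and their bound $C$ as the supremum of $\rho$. Example 3 shows that both readings are necessary.

The upper bound uses the translation argument of Lopuhaä and Rousseeuw (1991); see Bonnet-Weill et al. (2026, Proposition 2.14) for a metric version. The lower bound is the usual comparison with a clean point (cf. Huber, 1984; Sinova et al., 2016, 2018), arranged so that one inequality covers (i) and (ii).

## 4 Fuzzy trimmed means for fuzzy set-valued data

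Fix $\beta\in(0,1)$ and put $h=n-\lfloor n\beta\rfloor\ge1$. Let $\mathcal E$ be the family of subsets of $\{1,\dots,n\}$ of size $h$. For $E\in\mathcal E$ and $\mathbf y\in\mathcal C^n$, write
$$\mu_E(\mathbf y)=\frac1h\sum_{i\in E}y_i,\qquad S_E(\mathbf y)=\sum_{i\in E}\|y_i-\mu_E(\mathbf y)\|^2 .$$

**Definition 3** A set $E\in\mathcal E$ is **optimal** for $\mathbf y$ if it minimizes $S_E(\mathbf y)$. The **trimmed mean** is
$$T_\beta(\mathbf y)=\{\mu_E(\mathbf y):E\text{ is optimal for }\mathbf y\}.$$
A **tie-breaking rule** selects one optimal set for each sample.

**Theorem 2 (Main theorem)** *For every $\mathbf x\in\mathcal C^n$,*
$$\operatorname{fsbp}(T_\beta,\mathbf x)=\frac{\min\{h,\,n-h+1\}}{n}=\begin{cases}\dfrac{\lfloor n\beta\rfloor+1}{n}&\text{if }\beta<0.5,\\[2mm]\dfrac{n-\lfloor n\beta\rfloor}{n}&\text{if }\beta\ge0.5.\end{cases}$$
*If $h\ge2$ and the $x_i$ are all different, the same formula holds for the single-valued estimator given by any tie-breaking rule.*

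*Remark 3* This contains Theorem 7 of Sinova et al. (2021), which assumes different observations and does not specify how ties are resolved. For $h\ge2$, their formula is thus valid however ties are resolved. For $h=1$ a convention is unavoidable (Example 2), and the formula holds when all minimizers are counted.

## 5 Illustrative examples

The examples use crisp real data.

*Example 1* Let $\mathbf x=(0,1,2,3,4)$ and $\mathbf y=(z,z,2,3,4)$, with $z$ large. For $h=4$, every subset in $\mathcal E$ contains a copy of $z$, and the estimate is $(z+9)/4$. For $h=2$, the two copies form the optimal set, and the estimate is $z$. The same sample therefore attains the breakdown point $2/5$ under light and heavy trimming.

*Example 2* For $h=1$ every singleton is optimal. The rule that selects an observation of least norm remains bounded until all $n$ observations are replaced. Hence, for $n\ge2$, the last assertion of Theorem 2 cannot be extended to $h=1$.

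*Example 3* Let $\rho$ be positive on $(0,\infty)$ and equal to its supremum $C$ on $[1,\infty)$. Take $\mathbf x=(0,\frac12,10,20,30)$ and $\mathbf y=(0,\frac12,10,z,z)$, with $z$ large. The objective for $\mathbf y$ equals $3C$ at $z$ and is larger elsewhere, so $\operatorname{fsbp}(M,\mathbf x)\le2/5<3/5$. Yet $\rho$ would satisfy (i) if $a=0$ were allowed, and (ii) if $C$ could be any upper bound.

## 6 Concluding Remarks

The trimmed mean withstands $k$ replacements exactly when $k<h\le n-k$, with ties treated as in Theorem 2. The first inequality puts a clean point in the optimal set, and the second supplies a clean competitor. The triangle inequality and homogeneity of the norm do the rest, so the same proof serves for vectors, functions, convex sets and fuzzy sets.

## Supplementary material: proofs

### Proof of Theorem 2

Put $k^*=\min\{h,n-h+1\}$, $R=\max_i\|x_i\|$ and $B=\max_{F\in\mathcal E}S_F(\mathbf x)$.

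*Fewer than $k^*$ replacements do not cause breakdown.* Let $\mathbf y\in N_k(\mathbf x)$ with $k<k^*$, and let $E$ be optimal for $\mathbf y$. Since $k<h$, some position $i\in E$ is unchanged. Since $k\le n-h$, some $F\in\mathcal E$ is entirely unchanged. Hence
$$\|x_i-\mu_E(\mathbf y)\|^2\le S_E(\mathbf y)\le S_F(\mathbf y)=S_F(\mathbf x)\le B,\tag{1}$$
and so $\|\mu_E(\mathbf y)\|\le R+\sqrt B$.

*Breakdown occurs with $k^*$ replacements.* Obtain $\mathbf y$ by replacing $k^*$ observations with copies of one point $z\in\mathcal C$. Some optimal set $E$ contains a copy: if $k^*=n-h+1$, every set in $\mathcal E$ does, and if $k^*=h$, the copies themselves form a set with $S_E(\mathbf y)=0$. If $E$ contains $q\ge1$ copies, then
$$\|\mu_E(\mathbf y)\|\ge\frac{q\|z\|-(h-q)R}{h}\ge\frac{\|z\|}h-R,\tag{2}$$
which is unbounded as $z$ ranges over $\mathcal C$. Thus $\operatorname{fsbp}(T_\beta,\mathbf x)=k^*/n$.

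*Ties.* Inequality (1) holds for every optimal set. So does (2) when $h\ge2$ and the $x_i$ are different. Only the case $k^*=h$ needs comment: an optimal set then has $S_E(\mathbf y)=0$, so its entries coincide and cannot all be original observations.

Finally, $n-h+1=\lfloor n\beta\rfloor+1$. This is at most $h$ if $\beta<0.5$, since $2\lfloor n\beta\rfloor\le n-1$. It is at least $h$ if $\beta\ge0.5$, since $2\lfloor n\beta\rfloor\ge n-1$. ∎

### Proof of Theorem 1

*Existence under a Hilbert norm.* The convex hull of $y_1,\dots,y_n$ is a compact subset of $\mathcal C$. Projecting $g$ onto it increases none of the distances $\|y_i-g\|$. A minimizer of the continuous objective over the hull therefore belongs to $M(\mathbf y)$.

*Upper bound.* Let $k=m+1=\lfloor(n+1)/2\rfloor$. As $\mathcal C$ contains a line $\mathbb Rv$ (the line through $0$ given by the crisp singletons in the fuzzy case; "line" in the theorem means a line through $0$), there are vectors $z$ of arbitrarily large norm with $\pm z\in\mathcal C$. The samples
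$$\mathbf y=(x_1+z,\dots,x_k+z,x_{k+1},\dots,x_n),\qquad \mathbf y'=(x_1,\dots,x_k,x_{k+1}-z,\dots,x_n-z)$$
both lie in $N_k(\mathbf x)$, because $n-k\le k$. Translation by $-z$ is an isometry of $\mathcal C$ onto itself that takes $\mathbf y$ to $\mathbf y'$. Hence $g\in M(\mathbf y)$ implies $g-z\in M(\mathbf y')$. These two estimates are $\|z\|$ apart, so $k$ replacements cause breakdown.

*Lower bound.* Let $\mathbf y\in N_m(\mathbf x)$ and $g\in M(\mathbf y)$. Choose a set $I$ of $n-m$ unchanged positions and some $l\in I$. Put
$$r=\|g-x_l\|,\qquad \omega(r)=\sup_{t\ge0}\big(\rho(t+r)-\rho(t)\big),$$
and suppose that $r\ge\delta$.

The positions in $I$ contribute at least $(n-m)\rho(r-\delta)$ to the objective at $g$, and at most $(n-m-1)\rho(\delta)$ to the objective at $x_l$. Each of the other $m$ terms increases by at most $\omega(r)$ when $g$ is replaced by $x_l$. Since $g$ is a minimizer,
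$$(n-m)\rho(r-\delta)\le(n-m-1)\rho(\delta)+m\,\omega(r).\tag{3}$$

Under (i), $\rho(r-\delta)\ge a(r-\delta)-b$ and $\omega(r)\le ar+2b$. As $n-m>m$ and $a>0$, inequality (3) fails for all large $r$.

Under (ii), $\omega(r)\le C$, while the left side of (3) tends to $(n-m)C>(n-m-1)\rho(\delta)+mC$. Again (3) fails for all large $r$.

In both cases $r$ is bounded in terms of $\rho$, $n$ and $\delta$ alone, so $m$ replacements do not cause breakdown. ∎
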